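\documentclass{article}

\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of EFX Inapproximability for Binary XOS Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We revisit approximate envy-freeness up to any item (EFX) for indivisible
chores. Christoforidis \cite{Chr26} used Sidon sets and Reed--Solomon codes to
obtain an instance with $255$ agents, $764$ chores and two-clause binary XOS
costs that has no $\alpha$-EFX allocation for any $1\le\alpha<2$. We give a
short, self-contained proof of this theorem with the same parameters. The costs
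are chosen by fair coin flips, and the analysis consists of the pigeonhole
principle and one union bound. The same argument applies to $n$ agents and
$3n-1$ chores for every $n\ge100$.

This proof does not single out an instance. As a supplement, we describe an
explicit one with $255$ agents and $764$ chores, seven of which have zero cost.
It is defined by quadratic residues, and its analysis uses Hasse's bound.
\end{abstract}

\section{Introduction}

When indivisible chores are divided among agents, some envy may be unavoidable.
Envy-freeness up to any item (EFX) asks that this envy be slight: whichever
chore an agent drops from her bundle, what remains should cost her no more than
anyone else's bundle would. The relaxation $\alpha$-EFX allows a factor
$\alpha\ge1$ in this comparison.

Even very simple costs can rule out such allocations. Suppose that each agent
sorts the chores into two classes, and that her cost for a bundle is the size
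of the larger class within it. Lin et al.\ \cite{LLTZ26} showed that exact EFX
can fail for these costs. Christoforidis \cite{Chr26} then showed that every
factor $\alpha<2$ can fail. His proof first reduces the problem to an expansion
property of binary chore labels. It then builds such labels from a Sidon set
over $\mathbb F_{2^{10}}$, an extended Reed--Solomon code over
$\mathbb F_{16}$ and a binary inner code, and analyzes them by bounding the
supports of subcodes.

We show that none of this algebra is needed. For $\alpha<2$, an $\alpha$-EFX
allocation with $p$ bundles of size two forces at least $64p$ independent
coincidences among the bits of the labels. On the other hand, those bundles and
their owners can be written down with $28p$ bits. Almost every choice of labels
is therefore a counterexample.

\subsection{Our Contributions}

Our main contribution is a simpler proof of \cite[Theorem~1]{Chr26}, with the
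same numbers of agents and chores, the same class of costs and the same range
of $\alpha$. It is given in Section~\ref{sec:main} and uses no outside results.
The form of the costs is due to \cite{LLTZ26}. The pigeonhole step
(Proposition~\ref{prop:structure}) is a condensed version of the argument for
\cite[Proposition~1]{Chr26}, and we prove it in full. What we add is the
observation that a one-paragraph union bound can replace the entire label
construction, that is, Lemmas~1--6 and Corollary~1 of \cite{Chr26}.

As the parameters no longer have to fit a code, the result extends to $n$
agents and $3n-1$ chores for all $n\ge100$ (Corollary~\ref{cor:general}).

The labels of \cite{Chr26} are explicit, whereas ours are random and succeed
with probability greater than $1-2^{-35}$. For readers who want a specific
instance, Section~\ref{sec:explicit} provides one, at the price of invoking
Hasse's bound and including seven zero-cost chores. The main proof does not
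depend on that section. We do not treat the three-agent results of
\cite{Chr26}.

\subsection{Related Work}

\paragraph{EFX for goods.}
The notion goes back to Caragiannis et al.\ \cite{CKM19}. Existence is known
for two agents with monotone valuations \cite{PR20} and for three agents with
additive valuations \cite{CGM24}. Counterexamples for submodular and
subadditive valuations appear in \cite{AMM26,MS26}.

\paragraph{EFX for chores.}
Non-existence was proved for superadditive costs in \cite{CS24}, and for
additive costs with at least four agents in \cite{HT26}. Under binary
marginals, Tao et al.\ \cite{TWYZ25} obtain EFX for cancelable costs and
$2$-EFX for submodular costs. The closest results to ours are those of
\cite{LLTZ26} and \cite{Chr26} discussed above; our account of the former
follows the latter.

\paragraph{Random instances.}
Proving existence by a union bound is the most basic form of the probabilistic
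method \cite{AS16}. In fair division, Manurangsi and Suksompong \cite{MS18}
showed that random additive instances of goods can lack envy-free allocations
when the number of items is not close to a multiple of the number of agents.
Unequal bundle sizes are the source of the obstruction here as well. Replacing
coin flips by quadratic residues is also a classical idea, used for example by
Graham and Spencer \cite{GS71}.

\section{Preliminaries}

There are $n$ agents, forming the set $N=\{1,\dots,n\}$, and a set $M$ of $m$
chores. Agent $i$ has a cost function $c_i:2^M\to\mathbb R_{\ge0}$. An
allocation $X=(X_1,\dots,X_n)$ gives every chore to exactly one agent; bundles
may be empty. For $\alpha\ge1$, it is \emph{$\alpha$-EFX} if
\[
c_i(X_i\setminus\{e\})\le\alpha\,c_i(X_j)
\qquad\text{for all } i,j\in N \text{ and all } e\in X_i .
\]
We call a cost function \emph{two-clause binary XOS} if it is the maximum of
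two additive functions, each of which gives every chore the value $0$ or $1$.
Adding a chore to a bundle raises such a cost by $0$ or $1$, so the cost
function itself also has binary marginals.

\section{Main Impossibility Result}
\label{sec:main}

\begin{theorem}[Christoforidis \cite{Chr26}]
\label{thm:main}
Some instance with $255$ agents, $764$ chores and two-clause binary XOS costs
has no $\alpha$-EFX allocation for any $1\le\alpha<2$.
\end{theorem}

Following \cite{LLTZ26,Chr26}, give each chore $g$ a label $v_g\in\{0,1\}^n$,
and let agent $i$ classify the chores by their $i$-th bit:
\begin{equation}
\label{eq:cost}
c_i(S)=\max_{b\in\{0,1\}}\bigl|\{g\in S: v_g(i)=b\}\bigr| .
\end{equation}
These costs are two-clause binary XOS for every choice of labels.

\paragraph{Proof overview.}
The average bundle size is strictly between two and three. In an $\alpha$-EFX
allocation with $\alpha<2$, an agent with three or more chores must see each
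bundle of size at most two as a pair of chores with equal bits. Nobody can hold
more than six chores, so there are many such agents. Random labels are very
unlikely to produce that many equal bits.

\subsection{The main combinatorial tool}

A \emph{configuration} consists of a partition $N=P\cup L$ with
$P\ne\emptyset$, together with disjoint two-element sets $X_j\subseteq M$, one
for each $j\in P$. It is \emph{agreeing} if
\begin{equation}
\label{eq:agree}
v_g(i)=v_h(i)
\qquad\text{for every } i\in L \text{ and every pair } X_j=\{g,h\},\ j\in P .
\end{equation}
The theorem follows by comparing the next two statements.

\begin{lemma}[Random labels]
\label{lem:labels}
Let $n=255$ and $m=764$, and choose all bits $v_g(i)$ independently and
uniformly. The probability that there is an agreeing configuration with
$|L|\ge64$ is less than $2^{-35}$.
\end{lemma}

\begin{proposition}
\label{prop:structure}
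Let $2n<m<3n$ and $1\le\alpha<2$, and fix any labels. If the costs
\eqref{eq:cost} admit an $\alpha$-EFX allocation, then there is an agreeing
configuration with $(m-2n)/4\le|L|\le m-2n$.
\end{proposition}

\begin{proof}
Let $X$ be $\alpha$-EFX, and put $L=\{i:|X_i|\ge3\}$ and $P=N\setminus L$. Both
sets are nonempty because $2n<m<3n$. Take any $i\in L$ and $j\in P$.

\textbf{Small bundles are agreeing pairs.} The bundle $X_i$ contains two chores
with the same $i$-th bit and a further chore $e$. Thus
$2\le c_i(X_i\setminus\{e\})\le\alpha\,c_i(X_j)$, and so $c_i(X_j)>1$. Since
$|X_j|\le2$, the bundle $X_j$ consists of exactly two chores with the same
$i$-th bit. Hence the bundles of $P$ form an agreeing configuration.

\textbf{Large bundles have at most six chores.} If $|X_i|\ge7$, then $X_i$
contains four chores with the same $i$-th bit and a further chore $e$. This
gives $4\le c_i(X_i\setminus\{e\})\le\alpha\,c_i(X_j)=2\alpha<4$, which is
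impossible.

Consequently $m-2n=\sum_{i\in L}(|X_i|-2)$ is a sum of $|L|$ terms, each
between $1$ and $4$.
\end{proof}

\subsection{Choosing the binary labels}

\begin{proof}[Proof of Lemma~\ref{lem:labels}]
A configuration with $|P|=p$ is specified by $p$ triples, each listing an agent
and her two chores. There are therefore at most $(255\cdot764^2)^p<2^{28p}$ of
them. For a fixed configuration, \eqref{eq:agree} consists of $p|L|$ equalities,
no two of which involve a common bit. They all hold with probability
$2^{-p|L|}$, which is at most $2^{-64p}$ when $|L|\ge64$. By the union bound,
the probability in the lemma is at most
\[
\sum_{p\ge1}2^{28p}\cdot2^{-64p}=\frac1{2^{36}-1}<2^{-35}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:labels}, we can fix labels for which every agreeing
configuration has $|L|\le63$. By Proposition~\ref{prop:structure}, an
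$\alpha$-EFX allocation with $1\le\alpha<2$ would yield one with
$|L|\ge(764-510)/4>63$.
\end{proof}

This completes the proof. As observed in \cite{Chr26}, the factor $2$ is
attained in such an instance: with $254$ triples and one pair, every bundle
costs at least $1$, and costs at most $2$ once a chore is removed.

The particular numbers played almost no role.

\begin{corollary}
\label{cor:general}
Let $n,m$ be positive integers with $2n+4\log_2(2nm^2)\le m<3n$. Then some
instance with $n$ agents, $m$ chores and two-clause binary XOS costs has no
$\alpha$-EFX allocation for any $1\le\alpha<2$. In particular, this holds for
$n\ge100$ and $m=3n-1$.
\end{corollary}

\begin{proof}
By the same union bound, an agreeing configuration with $|L|\ge(m-2n)/4$ exists
with probability at most
$\sum_{p=1}^n\bigl(nm^2\,2^{-(m-2n)/4}\bigr)^p\le\sum_{p=1}^n2^{-p}<1$. Now
apply Proposition~\ref{prop:structure}. For $m=3n-1$ it suffices that
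$n-1-4\log_2(18n^3)\ge0$. The left side is positive at $n=100$ and increasing
from there on.
\end{proof}

\section{An Explicit Instance}
\label{sec:explicit}

This supplementary section replaces the coin flips by quadratic residues. Let
$\chi$ be the Legendre symbol modulo the prime $757$, with $\chi(0)=0$, and
regard the agents $1,\dots,255$ as elements of $\mathbb F_{757}$. Take one
chore for each $g\in\mathbb F_{757}$, and set $v_g(i)=1$ if $\chi(i-g)=-1$ and
$v_g(i)=0$ otherwise. Use the costs \eqref{eq:cost}, and add seven dummy chores
that have value zero in both clauses of every agent.

We need Hasse's bound \cite[Theorem~V.1.1]{Sil09} in the following form: if $q$
is an odd prime and $f\in\mathbb F_q[t]$ is a cubic without repeated roots,
then the Legendre symbols of $f(t)$, summed over $t\in\mathbb F_q$, give a
total of absolute value at most $2\sqrt q$. For $q=757$ the total is an
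integer, and hence at most $55$. For distinct $a,b,c,d\in\mathbb F_{757}$, the
substitution $x=a+1/t$ then gives
\begin{equation}
\label{eq:hasse}
\sum_x\chi\bigl((x-a)(x-b)(x-c)(x-d)\bigr)
=\sum_{t\ne0}\chi\Bigl(\prod_{r\in\{b,c,d\}}\bigl(1+(a-r)t\bigr)\Bigr)\le54,
\end{equation}
because the omitted term $t=0$ equals $1$.

\begin{theorem}
\label{thm:explicit}
This instance, with $255$ agents, $764$ chores (seven of zero cost) and
two-clause binary XOS costs, has no $\alpha$-EFX allocation for any
$1\le\alpha<2$.
\end{theorem}

\begin{proof}
Suppose it has one. Deleting the dummy chores changes no cost, so it leaves an
$\alpha$-EFX allocation of the other $757$ chores.
Proposition~\ref{prop:structure} gives an agreeing configuration in which
$\ell=|L|$ satisfies $62\le\ell\le247$. Thus $p=|P|=255-\ell\ge8$.

For $j\in P$ with $X_j=\{g,h\}$, put $u_j(x)=\chi\bigl((x-g)(x-h)\bigr)$. Then
$\sum_xu_j(x)^2=755$, and \eqref{eq:hasse} gives $\sum_xu_j(x)u_k(x)\le54$ for
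$j\ne k$. Let $i\in L$. By \eqref{eq:agree}, we have $u_j(i)=1$ unless the
field element $i$ lies in $X_j$. This exception occurs for at most one $j$, and
then $u_j(i)=0$. Therefore
\[
\ell\,p(p-2)<\ell\,(p-1)^2
\le\sum_{x\in\mathbb F_{757}}\Bigl(\sum_{j\in P}u_j(x)\Bigr)^2
\le755\,p+54\,p(p-1).
\]
Dividing by $p$ and rearranging gives $(\ell-54)(p-2)<809$. But these two
factors add up to $199$ and each is at least $6$, so their product is at least
$6\cdot193=1158$, a contradiction.
\end{proof}

\paragraph{AI Disclosure.}
This note and its proofs were produced by an AI system. Unlike the proof in
\cite{Chr26}, they have not been formalized in a proof assistant.

\end{document}
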